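# Tight mixing bounds for maximal matchings in bounded-treewidth graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eppstein and Frishberg introduced random walks on the maximal independent sets and on the maximal matchings of a graph, and proved that both mix rapidly when the treewidth and the degree are bounded. We ask what happens without the degree bound. For maximal matchings, and every sufficiently large fixed $t$, we show that the worst-case mixing time on $n$-vertex graphs of treewidth at most $t$ is $n^{\Theta(t\log\log n)}$. The lower bound holds for every Markov chain that has the uniform stationary distribution and changes at most $n^{1/5}$ edges per step. When the maximum degree is $\Delta$, our upper bound also reduces the known exponent from $O(t\Delta^7)$ to $O(t\log\Delta)$. Maximal independent sets behave differently: their graph of moves has expansion at least $n^{-O(t)}$ at every degree. We prove the upper bounds with canonical paths, and the lower bound with a recursive gadget whose strength grows while its treewidth stays fixed.

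## 1 Introduction

A matching is *maximal* if no edge joins two of its uncovered vertices. One can walk among the maximal matchings of a graph by repeatedly inserting an edge, deleting the edges that it meets, and restoring maximality. Eppstein and Frishberg [7] defined this walk, along with a similar walk on maximal independent sets, in their study of Markov chains on graphs of bounded treewidth. Their results for independent sets, dominating sets and $b$-edge covers hold at every degree. Their results for maximal structures require bounded degree.

There are good reasons to expect that this requirement can be dropped. Matchings that need not be maximal have a rapidly mixing local chain on *every* graph [9]. Moreover, on graphs of bounded treewidth, dynamic programming counts maximal matchings in polynomial time at every degree [1].

### 1.1 Our contribution

We show that the requirement cannot be dropped for maximal matchings, and that the cost of dropping it is unusually small. Once the treewidth bound exceeds an absolute constant, the worst-case mixing time is superpolynomial, but its exponent grows only like $\log\log n$. No other choice of local moves does better. For maximal independent sets, we show that no such bottleneck exists.

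### 1.2 Main results

Definitions appear in Section 2. Graphs are simple, logarithms are base two, and all implied constants are absolute.

**Theorem 1.** *Let $t\ge1$, $\Delta\ge2$ and $n\ge4$. On $n$-vertex graphs of treewidth at most $t$ and maximum degree at most $\Delta$, the maximal matching chain mixes in time*
$$n^{O(t\log\min\{\Delta,\;t\log n\})}.$$

**Theorem 2.** *There is a constant $t_0$ with the following property. Let $t\ge t_0$, and suppose that $L=\min\{\Delta,\log n\}$ is at least $t^4$. Then there is an $n$-vertex graph $G$, of treewidth at most $t$ and maximum degree at most $\Delta$, such that:*

1. *Every Markov chain on the maximal matchings of $G$ that has the uniform stationary distribution, and changes at most $n^{1/5}$ edges per step, has mixing time $n^{\Omega(t\log L)}$.*
2. *The maximal matching Glauber graph of $G$ has expansion at most $n^{-\Omega(t\log L)}$.*

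When $L\ge t^4$ we have $\min\{\Delta,t\log n\}\le L^{5/4}$, so the two theorems match.

**Corollary 3.** *For $t\ge t_0$ and $L\ge t^4$, the worst-case mixing time of the maximal matching chain is $n^{\Theta(t\log L)}$. In particular, for fixed $t\ge t_0$ and unrestricted degree, it is $n^{\Theta(t\log\log n)}$.*

Thus, in this range, the exponent grows with the logarithm of the degree until the degree reaches about $\log n$, and then stops growing.

**Theorem 4.** *For every $n$-vertex graph of treewidth at most $t$, where $t\ge1$ and $n\ge2$, the maximal independent set Glauber graph has expansion at least $n^{-O(t)}$. If the maximum degree is $\Delta$, the maximal independent set chain mixes in time $2^{O(\Delta^2)}n^{O(t)}$.*

The factor $2^{O(\Delta^2)}$ comes only from the number of moves available at a state.

### 1.3 The method: descending paths and switches

To construct a path between two maximal matchings, we sweep across the graph, using one matching ahead of the sweep and the other behind it. The frontier of the sweep has $O(t\log n)$ vertices. Recording the partner of a frontier vertex may cost a factor of $n$ in congestion. We instead follow its alternating path until we reach an edge that is cheap to record. In a sparse graph this takes $O(\log n)$ steps, so each frontier vertex costs only a factor polynomial in $t\log n$.

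The lower bound shows that a loss of this kind is unavoidable. We construct a *switch*, a gadget with two phases in which the weight of covering a terminal differs by a factor of at least $S^{1/3}$. A ring of switches, read through trees of depth two, is a switch with parameter $S+1$, and its treewidth obeys the same bound. Iterating gives $S=(\log n)^{\Omega(1)}$ with $n^{o(1)}$ vertices. A tree of these switches then behaves like an Ising model whose temperature falls as $n$ grows.

### 1.4 Prior work on mixing in bounded-treewidth graphs

The closest work is that of Eppstein and Frishberg [7]. Their bounds are $n^{O(t\Delta^6)}$ for maximal independent sets and $n^{O(t\Delta^7)}$ for maximal $b$-matchings, of which we study the case $b=1$. We know of no later improvement for either chain, and of no earlier superpolynomial lower bound for maximal matchings at bounded treewidth. Chen [5] improved their bounds for the hardcore model and for colorings. Marin [13] proved tight quasipolynomial bounds for the hardcore model on graphs of bounded tree-independence number, a setting in which the treewidth is unbounded.

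Our proofs borrow several ideas. Encoding a canonical path by a complementary state is due to Jerrum and Sinclair [9]. Sweeping along an ordering of small width appears in [3, 4, 6, 8, 13], and our layering of a sparse graph is that of Barenboim and Elkin [2]. Gadgets with two phases and conditionally independent terminals are familiar from Sly's work [16]. The recursive suppression of errors follows the spirit of von Neumann [17] and of Moore and Shannon [14]. Berger, Kenyon, Mossel and Peres [3] used recursive majority to find a bottleneck for the Ising model on trees. The new ingredients are the encoding in Section 4 and the construction of switches of unbounded strength and bounded treewidth.

### 1.5 Paper organization

Section 2 gives background. Section 3 proves Theorem 4, and Section 4 extends that argument to prove Theorem 1. Section 5 constructs switches, and Section 6 uses them to prove Theorem 2. Appendix A discusses open questions. Appendix B contains one deferred calculation.

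## 2 Preliminaries

### 2.1 The two chains

Following [7], a *move* on a maximal matching inserts an edge, deletes the at most two edges that it meets, and extends the result to a maximal matching in any way. Every edge of the extension meets one of the at most two freed vertices, so a move changes at most five edges.

A move on a maximal independent set inserts a vertex $v$, deletes its neighbors, and restores maximality by adding vertices at distance two from $v$. In both cases the reverse of a move is also a move.

The *Glauber graph* $\mathcal M$ has the set $\Omega$ of maximal structures as its vertices and the moves as its edges. Let $\Delta_{\mathcal M}$ be its maximum degree. The associated chain goes to each neighbor with probability $1/(2\Delta_{\mathcal M})$ and otherwise stays in place. For maximal matchings, $\Delta_{\mathcal M}\le n^{10}$. For maximal independent sets, $\Delta_{\mathcal M}\le n2^{O(\Delta^2)}$.

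### 2.2 Mixing time

Let $\pi$ be the uniform distribution on $\Omega$. The *mixing time* is the number of steps needed, from the worst starting state, to come within total variation distance $1/4$ of $\pi$. The *expansion* of $\mathcal M$ is the minimum, over sets $A$ with $0<|A|\le|\Omega|/2$, of the number of edges leaving $A$ divided by $|A|$. We use two standard bounds.

**Lemma 5** ([15]). *Suppose that each ordered pair of states is assigned a walk of length at most $n$ joining them in $\mathcal M$, and that each state lies on at most $\rho|\Omega|$ of these walks. Then $\mathcal M$ has expansion at least $1/(2\rho)$, and its chain mixes in time $O(n\rho\Delta_{\mathcal M}\log(4|\Omega|))$.*

**Lemma 6** ([12, Section 7.2]). *Let $P$ be a Markov chain with stationary distribution $\pi$, and let $0<\pi(A)\le1/2$. Then the mixing time of $P$ is at least $\pi(A)/(4Q)$, where $Q=\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)$.*

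### 2.3 Treewidth, orderings and layerings

A *tree decomposition* is a tree of vertex sets, called bags, in which every edge lies in some bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least $t$ for which there is a tree decomposition with bags of size at most $t+1$.

For $R\subseteq V$, let $\partial R$ be the set of vertices of $R$ that have a neighbor outside $R$.

**Lemma 7** ([10, 11]). *A graph of treewidth at most $t$ has a vertex ordering $v_1,\dots,v_n$ in which every set $R_i=\{v_{i+1},\dots,v_n\}$ satisfies $|\partial R_i|\le k$, where $k=O(t\log n)$ is the pathwidth.*

An *$(\ell,D)$-layering* gives each vertex a level in $\{1,\dots,\ell\}$ so that each vertex has at most $D$ neighbors at its own level or higher. Every graph has a $(1,\Delta)$-layering.

**Lemma 8** (cf. [2]). *A graph of treewidth at most $t$ has a $(\lfloor\log n\rfloor+1,\,4t)$-layering.*

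*Proof.* Every subgraph has average degree at most $2t$, so more than half of its vertices have degree at most $4t$. Give these vertices the lowest unused level, delete them, and repeat. ∎

## 3 Maximal independent sets: no bottleneck at any degree

We begin with the simpler upper bound. In place of specifying each state on a canonical path, we specify a set that the state must contain.

*Proof of Theorem 4.* Take the ordering of Lemma 7, and put $A_i=V\setminus R_i$ and $B_i=R_i\setminus\partial R_i$. No edge joins $A_i$ to $B_i$. Given maximal independent sets $M$ and $N$, the sets
$$K_i=(N\cap A_i)\cup(M\cap B_i),\qquad \bar K_i=(M\cap A_i)\cup(N\cap B_i)$$
are therefore independent. We have $K_0=M$, $K_n=N$ and $K_i\setminus K_{i-1}\subseteq\{v_i\}$.

We construct maximal independent sets $X_i\supseteq K_i$, starting with $X_0=M$. If $K_i\subseteq X_{i-1}$, let $X_i=X_{i-1}$. Otherwise make a move that inserts $v_i$. This move deletes no vertex of $K_i$, because $K_i$ is independent. The walk ends at $X_n=N$.

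Let $\bar X$ be any maximal independent set containing $\bar K_i$. We claim that $(M,N)$ is determined by
$$X_i,\quad \bar X,\quad i,\quad M\cap\partial R_i,\quad N\cap\partial R_i .$$
A vertex of $(X_i\cap A_i)\setminus N$ has a neighbor in $N$. This neighbor is not in $N\cap A_i\subseteq X_i$, so it is in $N\cap\partial R_i$. Hence $N\cap A_i$ consists of the vertices of $X_i\cap A_i$ with no neighbor in $N\cap\partial R_i$. The same reasoning recovers $M\cap B_i$ from $X_i$, and recovers $M\cap A_i$ and $N\cap B_i$ from $\bar X$.

Lemma 5 thus applies with $\rho=(n+1)4^k=n^{O(t)}$. ∎

## 4 Maximal matchings: the upper bound

Fix the ordering of Lemma 7, an $(\ell,D)$-layering, and two maximal matchings $M$ and $N$. For a matching $J$ and a vertex set $O$, let $J[O]$ be the set of edges of $J$ with both ends in $O$.

### 4.1 Constructing the paths

A path in $M\cup N$ is *descending* if its levels strictly decrease. Let $\operatorname{cl}(R)$ be the set of vertices reachable from $R$ by descending paths, including $R$ itself. Call $O$ *closed* if $\operatorname{cl}(O)=O$.

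Each vertex $x$ has two *tails*, one for each $J\in\{M,N\}$. The tail is the longest descending path from $x$ whose edges come alternately from the two matchings, beginning with $J$. It may have no edges. Every descending path from $x$ is an initial part of one of the two tails.

At the last vertex $u$ of a tail, the matching that would supply the next edge is *due*. The due matching either leaves $u$ uncovered or matches it to one of its at most $D$ neighbors at the same or a higher level. The *record* of the tail gives its length and says which of these at most $D+1$ cases occurs. There are at most $\ell(D+1)$ possible records.

**Lemma 9.** *There are sets $V=O_0\supset O_1\supset\dots\supset O_n=\emptyset$, each obtained from the previous one by deleting a vertex, and each of the form $\operatorname{cl}(R_i\cup Y)$ with $|Y|\le2$.*

*Proof.* The set $\operatorname{cl}(R_{i-1})$ is the union of $\operatorname{cl}(R_i)$ and the two tails of $v_i$. Delete the vertices of $\operatorname{cl}(R_{i-1})\setminus\operatorname{cl}(R_i)$ in nonincreasing order of level. Every intermediate set is closed. It equals $\operatorname{cl}(R_i\cup Y)$, where $Y$ consists of the first remaining vertex, if any, of each tail. ∎

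For $O\subseteq V$, define the matchings
$$K(O)=M[O]\cup N[V\setminus O],\qquad \bar K(O)=N[O]\cup M[V\setminus O].$$
We construct maximal matchings $X_j\supseteq K(O_j)$, starting with $X_0=M$. The set $K(O_j)\setminus K(O_{j-1})$ contains at most one edge $e$. If $K(O_j)\subseteq X_{j-1}$, let $X_j=X_{j-1}$. Otherwise make a move that inserts $e$. The deleted edges meet $e$, so they are not in $K(O_j)$. The walk ends at $X_n=N$.

### 4.2 Bounding the congestion

**Lemma 10.** *Let $R=R_i\cup Y$ and $O=\operatorname{cl}(R)$. Let $X\supseteq K(O)$ and $\bar X\supseteq\bar K(O)$ be matchings. Then $(M,N)$ is determined by $X$, $\bar X$, $i$, $Y$, and the records of the tails of the vertices in $\partial R$.*

*Proof.* We recover the information in three steps.

*The set $O$.* The recorded tails lie in $O$, so their $M$-edges are in $X$ and their $N$-edges are in $\bar X$. Knowing their lengths, we can trace them. A descending path from $R$ to a vertex outside $R$ has its last vertex of $R$ in $\partial R$. Hence $O$ is the union of $R$ and the recorded tails.

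*The edges leaving $O$.* We use the following fact.

> $(*)$ Suppose that $u\in O$ has a neighbor outside $O$, and that $J\in\{M,N\}$ does not match $u$ to a vertex of $O$. Then $u$ is the last vertex of a recorded tail at which $J$ is due.

If $u\in R$, then $u\in\partial R$, and its tail beginning with $J$ has no edges because $O$ is closed. If $u\notin R$, some recorded tail enters $u$ along an edge inside $O$. That edge is not in $J$, so $J$ would supply the next edge. Since $O$ is closed, the tail stops at $u$. This proves $(*)$.

By $(*)$, the records reveal all edges of $M$, and all edges of $N$, between $O$ and $V\setminus O$.

*The remaining edges.* Mark the following vertices, all of which are now known:

- (a) the vertices of $O$ that $M$ matches outside $O$, and the vertices outside $O$ that $N$ matches into $O$;
- (b) the last vertices of tails that are recorded as uncovered by $M$.

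No marked vertex is covered by $K(O)$. Conversely, consider an edge of $X\setminus K(O)$. Neither end is covered by $K(O)$. Suppose that neither end has type (a). Then an end in $O$ is uncovered by $M$, and an end outside $O$ is uncovered by $N$. Since $M$ and $N$ are maximal, exactly one end lies in $O$. By $(*)$, that end has type (b).

Thus $K(O)$ consists of the edges of $X$ that avoid the marked vertices. Exchanging the roles of $M$ and $N$ recovers $\bar K(O)$ from $\bar X$. These two matchings, together with $O$ and the edges leaving it, determine $M$ and $N$. ∎

*Proof of Theorem 1.* Apply Lemma 10 with $X=X_j$ and with $\bar X$ any maximal matching containing $\bar K(O_j)$. Since $|\partial R|\le k+2$, Lemma 5 applies with
$$\rho=(n+1)^3\,\bigl(\ell(D+1)\bigr)^{2k+4}.\tag{1}$$
Here $k=O(t\log n)$, and we may take $\ell(D+1)$ to be either $\Delta+1$ or $O(t\log n)$. ∎

## 5 Switches

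Throughout the next two sections, $S\ge S_0$ is an integer, where $S_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $S_0$ and may change from line to line.

### 5.1 Gadgets and messages

A *gadget* is a graph $H$ with a set of pairwise nonadjacent *terminals*. A terminal has three possible states: $\mathsf{in}$ (covered within $H$), $\mathsf{out}$ (covered from outside), and $\mathsf{bare}$ (uncovered).

For an assignment $\xi$ of states, let $F_H(\xi)$ count the matchings of $H$ such that:

- a terminal is covered exactly when its state is $\mathsf{in}$; and
- no edge joins two *exposed* vertices, where a vertex is exposed if it is an uncovered nonterminal or a $\mathsf{bare}$ terminal.

A *message* is a pair $(\sigma,p)$ with $\sigma\ge0$ and $0\le p\le1$ whose *total* $T=\sigma+p$ is at least $1$. We identify it with the function
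$$\mathsf{out}\mapsto1,\qquad\mathsf{in}\mapsto\sigma,\qquad\mathsf{bare}\mapsto p.$$
A *decomposition* of $H$ is a finite set of *scenarios* $\omega$, each with a weight $w(\omega)>0$ and a message $m_v^\omega$ at each terminal $v$, such that
$$F_H(\xi)=\sum_\omega w(\omega)\prod_v m^\omega_v(\xi_v)\quad\text{for all }\xi.\tag{2}$$
For a disjoint union of gadgets, scenarios are tuples and weights multiply. Two further operations act on each scenario separately.

**Lemma 11.** *The following operations transform decompositions as stated.*

1. *(Join.) Add a new terminal adjacent to terminals $u_1,\dots,u_d$, which become nonterminals. The weight is multiplied by $\prod_jT_j$, and the new message is*
$$\sigma=\sum_j\frac1{T_j},\qquad p=\prod_j\Bigl(1-\frac{p_j}{T_j}\Bigr).$$
2. *(Tie.) Identify two terminals that have no common neighbor, forming one nonterminal. If their messages are $(\sigma,p)$ and $(\sigma',p')$, the weight is multiplied by $\sigma+\sigma'+pp'$.*

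*Proof.* For a join, consider the state of the new terminal.

- If it is $\mathsf{out}$, each $u_j$ is $\mathsf{in}$ or $\mathsf{bare}$, which gives $\prod_jT_j$.
- If it is $\mathsf{in}$, exactly one $u_j$ is $\mathsf{out}$, which gives $\sum_j\prod_{i\ne j}T_i$.
- If it is $\mathsf{bare}$, every $u_j$ is $\mathsf{in}$, which gives $\prod_j\sigma_j$.

Dividing by $\prod_jT_j$ gives the stated pair. It is a message because $p\ge1-\sigma$.

For a tie, the possible pairs of states are $(\mathsf{in},\mathsf{out})$, $(\mathsf{out},\mathsf{in})$ and $(\mathsf{bare},\mathsf{bare})$. The resulting factor is at least $(1-p)+(1-p')+pp'\ge1$, so weights stay positive. ∎

### 5.2 Switch conditions

Call a message

- *$S$-high* if $S\le T\le2S$ and $p\ge1/2$;
- *$S$-low* if $S^{1/3}\le T\le S^{2/3}$ and $p\le S^{-4}$.

We omit $S$ when it is clear. Suppose that the terminals of a gadget come in pairs $(v^+,v^-)$. A scenario is *positive* if every $v^+$ is high and every $v^-$ is low. It is *negative* if the reverse holds, and *faulty* otherwise. Only nonfaulty scenarios have a sign.

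**Definition 12.** An *$(S,\gamma)$-switch* is a gadget with $6\gamma+1$ pairs of terminals and a decomposition satisfying these conditions:

1. Every message has total at most $2S$.
2. There is a weight-preserving involution on scenarios, called *mirroring*, that exchanges the two messages in every pair.
3. Faulty scenarios carry at most an $S^{-\gamma}$ fraction of the weight.

To form a *link of width $a$* between two switches, put $a$ pairs of one in correspondence with $a$ pairs of the other. For corresponding pairs $(u^+,u^-)$ and $(v^+,v^-)$, tie $u^+$ to $v^-$ and $u^-$ to $v^+$. Let $\Lambda(\omega,\omega')$ be the product of the $2a$ tie factors, each divided by $4S$.

**Lemma 13.** *The factor $\Lambda$ is at most $1$ and is unchanged when both scenarios are mirrored. Moreover:*

1. *If the scenarios have the same sign, then $\Lambda\ge8^{-2a}$.*
2. *If they have opposite signs, then $\Lambda\le S^{-a/3}$.*
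3. *If at least one is nonfaulty, then $\Lambda\ge8^{-2a}S^{-2a/3}$.*

*Proof.* Mirroring both scenarios permutes the tie factors. Each factor is at most $T+T'\le4S$ and at least $\max\{T,T'\}-1$. After division by $4S$, it is therefore at least $1/8$ if one message is high, at least $S^{-2/3}/8$ if one is low, and at most $S^{-1/3}$ if both are low.

With equal signs, every tie has a high message. With opposite signs, $a$ ties have two low messages. A single nonfaulty scenario supplies $a$ high and $a$ low messages. ∎

### 5.3 The base case

The first switch uses a large complete bipartite graph. Its treewidth is an absolute constant because we construct it only once.

**Lemma 14.** *There is an $(S_0,60)$-switch.*

*Proof.* Write $S=S_0$ and $A=\lceil\sqrt S\rceil$. A *stalk* is a vertex with its own pendant leaf. Give each terminal $v$ a private set of neighbors, consisting of $S-1$ stalks and one further vertex $u_v$. Make $u_v$ adjacent to one more stalk. This last stalk, and $S-A$ of the stalks adjacent to $v$, are *removable*.

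Let $U^+$ and $U^-$ be the sets of removable stalks belonging to the $+$ and $-$ terminals, and let $m=|U^+|=|U^-|$. Add a *core* $K_{q^2,q^2}$, where $q\ge m$. Make each stalk of $U^+$ adjacent to $q$ vertices on one side of the core, and each stalk of $U^-$ adjacent to $q$ vertices on the other side. Choose these neighborhoods to be disjoint.

A scenario is the set $Z\subseteq U^+\cup U^-$ of stalks that are matched into the core. Every matching counted by $F_H$ covers every stalk, since otherwise the stalk and its leaf would both be exposed. Given $Z$, the core is therefore independent of the rest of the gadget, in which the stalks of $Z$ and their leaves may be deleted.

Put $\alpha=|Z\cap U^+|$ and $\beta=|Z\cap U^-|$. A maximal matching of a complete bipartite graph covers its smaller side. The core thus contributes
$$q^{\alpha+\beta}\,\frac{(q^2-\min\{\alpha,\beta\})!}{|\alpha-\beta|!}=\Theta\bigl((q^2)!\;q^{|\alpha-\beta|}\bigr)\quad\text{as }q\to\infty.\tag{3}$$

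The rest is a forest, which we evaluate by joins. A leaf has message $(0,1)$ and a stalk has message $(1,0)$. The vertex $u_v$ has message $(1,1)$ if its stalk remains, and $(0,1)$ otherwise. If $j$ stalks remain adjacent to $v$, then $v$ has $T=j+1\le S$ and $p=1-1/T_{u_v}$. The weight factors from the forest do not depend on $q$.

A terminal that loses none of its stalks has $(T,p)=(S,1/2)$ and is high. A terminal that loses all of its removable stalks has $(T,p)=(A,0)$ and is low. Hence $Z=U^-$ is positive and $Z=U^+$ is negative.

These are the only scenarios with $|\alpha-\beta|=m$. By (3), all others together have relative weight $O(1/q)$, which is at most $S^{-60}$ for large $q$. Exchanging corresponding stalks of $U^+$ and $U^-$ gives the mirroring. ∎

### 5.4 The inductive step

Put $d=2S^3$ and $d'=2S^3+S^2$. An *amplifier* takes $dd'$ input terminals, divided into $d'$ blocks of size $d$. It joins each block to a new *middle* vertex, and then joins the middle vertices to a new *output* terminal.

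**Lemma 15.** *Suppose that every input of an amplifier has total at most $2S$. Then:*

1. *Each middle vertex has total at most $3S^3$, and the output has total at most $2(S+1)$.*
2. *If all but at most one of the inputs are $S$-high, the output is $(S+1)$-high.*
3. *If all but at most one of the inputs are $S$-low, the output is $(S+1)$-low.*

The calculation is in Appendix B. The gain comes from maximality. High inputs almost never allow a middle vertex to be bare, so the output may be bare, and this adds nearly $1$ to its total. Low inputs leave many middle vertices bare, and the output does not receive this addition.

An amplifier needs inputs that nearly all agree. We enforce agreement with a ring, because a ring needs two failures to split into parts of opposite sign. Define the *width* of a gadget to be its treewidth after its terminals are made into a clique.

**Lemma 16.** *Let $H$ be an $(S,\gamma)$-switch with $60\le\gamma\le S$, and let $\gamma'\in\{\gamma,\gamma+1\}$. Then there is an $(S+1,\gamma')$-switch $H'$ with at most $S^8|V(H)|$ vertices and width at most $\max\{\operatorname{width}(H),31\gamma'\}$.*

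*Proof.* Arrange $\nu=(6\gamma'+1)dd'$ copies of $H$ in a ring, with a link of width $3\gamma$ between consecutive copies. Each copy has one pair of terminals left over.

Divide the ring into blocks of $d$ consecutive copies, and divide the blocks into $6\gamma'+1$ groups of $d'$ blocks. For each group, attach one amplifier to the leftover $+$ terminals and another to the leftover $-$ terminals, using these blocks for both. The two outputs form a pair of terminals of $H'$.

*Conditions 1 and 2.* Normalize the weights of $H$ to sum to one. By Lemma 11, a scenario of $H'$ is a tuple $\boldsymbol\omega=(\omega_c)$ indexed by the copies. Up to a common factor its weight is $I(\boldsymbol\omega)\prod_cw(\omega_c)$, where
$$I(\boldsymbol\omega)=\prod_c\Lambda(\omega_c,\omega_{c+1})\;\prod_cT_c^+T_c^-\;\prod_{\text{blocks }b}T_b^+T_b^-.$$
Here $T_c^\pm$ are the totals of the leftover terminals of copy $c$, and $T_b^\pm$ are the totals of the middle vertices of block $b$. Lemma 15 gives Condition 1, and mirroring all coordinates gives Condition 2.

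*Condition 3.* We use a Peierls argument. A *defect* is a faulty copy, or a link between copies of opposite signs. If no copy is faulty, the number of defective links is even. Hence, when there is at most one defect, all but at most one of the copies have a common sign. Lemma 15 then shows that $\boldsymbol\omega$ is not faulty.

Fix a set $\mathcal D$ of $j\ge2$ potential defects, of which $f$ are copies. Let $\boldsymbol\omega$ have defect set $\mathcal D$. Deleting the defects leaves at most $j$ arcs, each of constant sign. Form an all-positive tuple $\boldsymbol\omega^*$ by mirroring the negative arcs and replacing each faulty coordinate with any positive scenario.

The factors of $I$ for links, copies and blocks lying within one arc do not change. We charge the other factors of $I(\boldsymbol\omega)/I(\boldsymbol\omega^*)$ to the defects:

- A faulty copy is charged at most $8^{12\gamma}$ for its two links, $4S^2$ for its leftover terminals, and $9S^6$ for its block.
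- A defective link is charged at most $8^{6\gamma}S^{-\gamma}$ for itself, and $9S^6$ for the block containing it, if there is one.

With $\kappa=36\cdot8^{12\gamma}S^8$, this gives
$$I(\boldsymbol\omega)\le\kappa^jS^{-\gamma(j-f)}I(\boldsymbol\omega^*).$$

Average this inequality over replacements drawn independently from $w$ conditioned on being positive. Positive scenarios have total weight at least $1/3$, so this conditional distribution is at most $3w$. The tuple $\boldsymbol\omega$ is determined by $\boldsymbol\omega^*$, the signs of the arcs, and its $f$ faulty coordinates. Let $W$ be the total weight of all-positive tuples. The tuples with defect set $\mathcal D$ then have total weight at most
$$\kappa^jS^{-\gamma(j-f)}\cdot2^j\cdot(3S^{-\gamma})^f\,W\le(6\kappa S^{-\gamma})^j\,W.$$

There are at most $(2\nu)^j$ choices of $\mathcal D$. Since $\nu\le6(6\gamma+7)S^6$ and $\gamma\ge60$,
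$$\eta:=12\nu\kappa S^{-\gamma}\le C^\gamma S^{14-\gamma}\le C^\gamma S^{-3\gamma/4}.$$
For $S_0$ large, independently of $\gamma$, the faulty fraction is therefore at most
$$\sum_{j\ge2}\eta^j\le2C^{2\gamma}S^{-3\gamma/2}\le(2S)^{-61\gamma/60}\le(S+1)^{-\gamma'}.$$

*Size and width.* The amplifiers add at most $\nu$ vertices, so $|V(H')|\le2\nu|V(H)|\le S^8|V(H)|$.

Form a path of bags, one for each copy in ring order. The bag of a copy contains its $12\gamma+2$ former terminals, the two middle vertices of its block, the $6\gamma$ vertices linking the last copy to the first, and all $12\gamma'+2$ new terminals. Each bag has at most $31\gamma'$ vertices. Each of these vertices occupies consecutive bags, and every amplifier edge lies in a bag. Finally, attach a tree decomposition of each copy through a bag containing all of that copy's terminals. ∎

**Corollary 17.** *There is a constant $C_0$ such that, for all integers $\gamma\ge60$ and $S\ge S_0+\gamma$, there is an $(S,\gamma)$-switch with width at most $\max\{C_0,31\gamma\}$, maximum degree at most $C_0S^3$, and at most $C_0S^{8S}$ vertices.*

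*Proof.* Start from Lemma 14 and apply Lemma 16 repeatedly, increasing the second parameter until it reaches $\gamma$. At parameter $S$, terminals have degree at most $3S^3$. Thus every vertex created or altered by the next step has degree at most $6S^3$. ∎

## 6 Maximal matchings: the lower bound

### 6.1 A tree of switches

Place a copy of an $(S,\gamma)$-switch $H$ from Corollary 17 at each node of a complete ternary tree of height $h\ge1$. Put a link of width $\gamma$ along each tree edge. *Cap* each remaining terminal by attaching $S$ pendant leaves to it. Call the resulting graph $G$.

The copies are glued along terminals in the pattern of a tree, so $G$ has treewidth at most $\max\{C_0,31\gamma\}$. Its maximum degree is at most $2C_0S^3$.

A maximal matching of $G$ gives each leaf node a *reading*. Consider the $\gamma$ terminals $v^+$ that the leaf's copy uses in the link to its parent. The reading is $+$ if more than half of them are covered by edges of that copy, and is $-$ otherwise. Changing one edge changes at most one reading.

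Define $g(c)$ to be the reading when $c$ is a leaf, and the majority of the values of its three children otherwise.

We analyze the readings of a uniform maximal matching by introducing scenarios as auxiliary variables. Fix states for all former terminals that are consistent at each tie and leave no capped terminal bare. The number of maximal matchings with these states is the product of the values of $F_H$, times a factor $S$ for each capped terminal in state $\mathsf{out}$. Expanding by (2), we find that the states at the ties can be sampled in two stages:

1. Choose scenarios with probability proportional to
$$\prod_cw(\omega_c)U_c(\omega_c)\prod_{\text{tree edges }cc'}\Lambda(\omega_c,\omega_{c'}),$$
where $U_c$ is the product of $\sigma+S$ over the capped terminals of $c$.
2. Independently at each tie, choose $(\mathsf{in},\mathsf{out})$, $(\mathsf{out},\mathsf{in})$ or $(\mathsf{bare},\mathsf{bare})$, with probabilities proportional to $\sigma$, $\sigma'$ and $pp'$.

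The scenarios form a Markov chain indexed by the tree. Given the scenario at a node, the three subtrees below it are independent, including their readings. Put $\delta=S^{-\gamma/7}$.

**Lemma 18.** *In this experiment:*

1. *The root is faulty with probability at most $\delta$, and its two signs are equally likely.*
2. *Given any scenario at its parent, a node is faulty with probability at most $\delta$.*
3. *Given a nonfaulty scenario at the parent of $c$, the value $g(c)$ differs from the parent's sign with probability at most $2\delta$.*

*Proof.* Working upward from the leaves, define probability distributions $w_c$ and functions $\Psi_c$ by
$$w_c(\omega)\propto w(\omega)U_c(\omega)\prod_{c'\text{ child of }c}\Psi_{c'}(\omega),\qquad \Psi_{c}(\omega)=\sum_{\omega'}\Lambda(\omega,\omega')\,w_{c}(\omega'),$$
where $\Lambda$ belongs to the link from $c$ to its parent. The root has distribution $w_{\rm root}$. Given scenario $\omega$ at its parent, node $c$ has distribution $\Lambda(\omega,\cdot)w_c(\cdot)/\Psi_c(\omega)$. By induction, $w_c$ and $\Psi_c$ are invariant under mirroring.

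We claim that $w_c$ gives faulty scenarios mass at most $C^\gamma S^{-\gamma}\le1/3$. Assume that this mass is at most $1/3$ for each child $c'$. Each sign then has mass at least $1/3$, and Lemma 13 gives
$$\tfrac13\,8^{-2\gamma}S^{-2\gamma/3}\le\Psi_{c'}(\omega)\le1\ \text{ for all }\omega,\qquad \Psi_{c'}(\omega)\ge\tfrac13\,8^{-2\gamma}\ \text{ for nonfaulty }\omega.\tag{4}$$
The function $U_c$ varies by a factor of at most $3^{12\gamma+2}$. The faulty mass under $w_c$ is therefore at most $2\cdot3^{12\gamma+2}(3\cdot8^{2\gamma})^3S^{-\gamma}$. This proves the claim and part 1.

By (4), a node is faulty with conditional probability at most $C^\gamma S^{-\gamma/3}\le\delta$, which is part 2. If its parent is nonfaulty, then (4) and Lemma 13(2) also show that it is faulty or of the opposite sign with probability at most $C^\gamma S^{-\gamma/3}\le\delta$.

Suppose that a leaf and its parent have the same sign. Each tie between them has one high and one low message. It is covered from the high side except with probability at most $S^{2/3}/(S/2)=2S^{-1/3}$. The reading thus differs from the common sign with probability at most
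$$2^\gamma(2S^{-1/3})^{\gamma/2}\le\delta .$$
This gives part 3 for leaves. For an internal node, induction bounds the probability by $\delta+3(2\delta)^2\le2\delta$. ∎

### 6.2 The bottleneck

Call a maximal matching *unstable* if changing at most $2^{h/2}$ of its readings can change $g(\mathrm{root})$.

**Lemma 19.** *Under the uniform distribution, each value of $g(\mathrm{root})$ has probability at least $1/4$. A maximal matching is unstable with probability at most $(180\delta)^{h/2}$.*

*Proof.* By Lemma 18, each value has probability at least $\frac12(1-\delta)(1-12\delta^2)\ge1/4$.

Suppose that changing at most $2^{h/2}$ readings flips the value at the root. Walk down from the root, always choosing, among the children whose values flip, one with the fewest changed readings in its subtree. Whenever at least two children flip, this number falls by at least half, so that happens at most $h/2$ times. At each of the other internal nodes of the path, exactly one child flips. The two children off the path must then have different values, since otherwise they would fix the majority.

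Now fix a path from the root to a leaf and a set of $j\ge h/2$ of its internal nodes. Proceed down the path, revealing at each node its scenario and then its two subtrees off the path. Given everything revealed earlier, the node is faulty with probability at most $\delta$. If it is nonfaulty, its two children off the path have different values with probability at most $4\delta$.

They therefore differ at all $j$ chosen nodes with probability at most $(5\delta)^j$. A union bound over paths and sets gives $3^h2^h(5\delta)^{h/2}=(180\delta)^{h/2}$. ∎

*Proof of Theorem 2.* Take
$$\gamma=\lfloor t/31\rfloor,\qquad S=\lfloor L^{1/4}\rfloor,\qquad h=\lfloor\tfrac12\log n\rfloor .$$
For $t_0$ large, we have $\gamma\ge60$ and $S\ge t\ge S_0+\gamma$, so Corollary 17 applies. The graph $G$ has treewidth at most $t$ and maximum degree at most $2C_0S^3\le S^4\le\Delta$.

The ternary tree has $O(n^{0.8})$ nodes. Since $S\le(\log n)^{1/4}$, each copy with its caps has at most $C_0S^{8S}(S+1)\le n^{0.1}$ vertices. Add isolated vertices to reach exactly $n$.

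Let $A$ be the smaller of the two sets of maximal matchings on which $g(\mathrm{root})$ is constant. By Lemma 19, $1/4\le\pi(A)\le1/2$. Since $n^{1/5}\le2^{h/2}$, a step that changes at most $n^{1/5}$ edges can leave $A$ only from an unstable matching. Unstable matchings have probability at most
$$(180\delta)^{h/2}\le S^{-\gamma h/16}=n^{-\Omega(t\log L)}.$$
Lemma 6 now gives part 1.

Every edge of the Glauber graph leaving $A$ also starts at an unstable matching. The expansion is thus at most $4n^{10}S^{-\gamma h/16}$, which gives part 2 for $t_0$ large. ∎

## A Discussion of method and open questions

The two bounds reflect the same phenomenon. Raising the parameter of a switch by one adds two layers and multiplies the number of vertices. A sparse graph can be divided into $O(\log n)$ layers, and (1) charges each frontier vertex only polynomially in the number of layers. Bound (1) also shows that the maximal matching chain mixes in time $(k\log n)^{O(k)}n^{O(1)}$ on graphs of pathwidth $k$, which is polynomial for fixed $k$ at every degree.

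Our constant $t_0$ is very large, mainly because of Lemma 14. We do not know the least treewidth at which the mixing time becomes superpolynomial, and our results do not decide whether it is polynomial on trees.

It would also be interesting to extend Theorem 1 to maximal $b$-matchings with $b\ge2$. Descending paths can then branch, so the encoding in Lemma 10 does not apply directly.

## B Deferred proof details

*Proof of Lemma 15.* Write $(\sigma^*,p^*)$ for the output message and $T^*$ for its total.

For part 1, the input totals lie in $[1,2S]$. Every middle vertex therefore satisfies
$$S^2=\frac d{2S}\le T\le d+1\le3S^3 .$$
Hence $\sigma^*\le d'/S^2=2S+1$, and $T^*\le2S+2$.

For parts 2 and 3, call a middle vertex *regular* if its block contains no exceptional input. At most one middle vertex is irregular, and it has $1/T\le S^{-2}$.

For part 2, a regular middle vertex has
$$T\le\frac dS+1=2S^2+1,\qquad p\le\Bigl(1-\frac1{4S}\Bigr)^d\le e^{-S^2/2}.$$
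It follows that
$$\sigma^*\ge\frac{2S^3+S^2-1}{2S^2+1}\ge S+\frac13,\qquad p^*\ge1-S^{-2}-d'e^{-S^2/2}\ge\frac23 .$$
So $T^*\ge S+1$, and the output is $(S+1)$-high.

For part 3, a regular middle vertex has
$$dS^{-2/3}\le T\le dS^{-1/3}+1,\qquad p\ge1-dS^{-4}\ge\frac12 .$$
Since $d'/d=1+1/(2S)$, the sum of $1/T$ over regular middle vertices is at least
$$\frac{d'-1}{dS^{-1/3}+1}=S^{1/3}\Bigl(1+\frac1{2S}-O(S^{-2})\Bigr)\ge S^{1/3}\Bigl(1+\frac1{3S}\Bigr)\ge(S+1)^{1/3}.$$
This gives both $T^*\ge(S+1)^{1/3}$ and $p^*\le\exp(-S^{1/3}/2)\le(S+1)^{-4}$. Finally,
$$T^*\le S^{2/3}\Bigl(1+\frac1{2S}\Bigr)+S^{-2}+p^*\le(S+1)^{2/3},$$
because $(S+1)^{2/3}=S^{2/3}\bigl(1+\frac2{3S}-O(S^{-2})\bigr)$. The output is $(S+1)$-low. ∎

## References

1. S. Arnborg, J. Lagergren and D. Seese. Easy problems for tree-decomposable graphs. *Journal of Algorithms* 12, 1991.
2. L. Barenboim and M. Elkin. Sublogarithmic distributed MIS algorithm for sparse graphs using Nash-Williams decomposition. *Distributed Computing* 22, 2010.
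3. N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields* 131, 2005.
4. M. Bordewich and R. J. Kang. Rapid mixing of subset Glauber dynamics on graphs of bounded tree-width. arXiv:1102.3635, 2011.
5. Z. Chen. Combinatorial approach for factorization of variance and entropy in spin systems. arXiv:2307.08212, 2023.
6. M. Dyer, C. Greenhill and H. Müller. Counting independent sets in graphs with bounded bipartite pathwidth. *Random Structures & Algorithms* 59, 2021.
7. D. Eppstein and D. Frishberg. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. *ISAAC*, 2023. Full version: arXiv:2111.03898.
8. Q. Ge and D. Štefankovič. A graph polynomial for independent sets of bipartite graphs. *Combinatorics, Probability and Computing* 21, 2012.
9. M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing* 18, 1989.
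10. N. G. Kinnersley. The vertex separation number of a graph equals its path-width. *Information Processing Letters* 42, 1992.
11. E. Korach and N. Solel. Tree-width, path-width, and cutwidth. *Discrete Applied Mathematics* 43, 1993.
12. D. A. Levin, Y. Peres and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.
13. M. Marin. Subexponential and parameterized mixing times of Glauber dynamics on independent sets. arXiv:2504.18427, 2025.
14. E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute* 262, 1956.
15. A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* 1, 1992.
16. A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
17. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956.
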